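# LEARNING BOUNDED-ENERGY LIGHT IN SLICED 1-WASSERSTEIN DISTANCE: A DIMENSION-FREE CUBE LAW FOR SINGLE COPIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sliced optimal transport avoids the curse of dimensionality because one classical sample can be projected onto every direction. A copy of a quantum state cannot be reused in this way, since most pairs of quadratures do not commute. We determine the worst-case price of this restriction for single-copy measurements. For any state of $m$ bosonic modes with mean photon number at most $E\ge1$ per mode, $\widetilde O((E/\varepsilon)^3)$ copies suffice to learn the state to error $\varepsilon$ in quantum sliced 1-Wasserstein distance, with no dependence on $m$. The protocol is nonadaptive and needs only passive linear optics, vacuum inputs and ideal homodyne detectors. The exponent three is optimal among bounds uniform in $m$. Every single-copy protocol, including adaptive and non-Gaussian ones, needs $c^m\varepsilon^{-3+7/(2m+3)}$ copies, which is $\varepsilon^{-3+o(1)}$ for slowly growing $m$. By comparison, classical samples achieve exponent two, and trace-distance tomography of the same states has exponent at least $2m$. Under a moment bound of order above two, we also recover the quadratic sliced Wasserstein embedding at a slower mode-independent rate. The results concern the number of copies and do not give polynomial running time.

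## 1 INTRODUCTION

Learning an unknown state of many optical modes is very expensive. Even for pure states with bounded energy per mode, the number of copies needed for trace-distance error $\varepsilon$ grows like $\varepsilon^{-2m}$ in the number of modes $m$ (Mele et al., 2025). The usual remedy is to assume a family of states, most often the Gaussian one (Chen et al., 2026). Another is to keep all states and change the distance.

Anonymous (2026) proposed a distance suited to this second route. It compares two states by the transport cost between their quadrature distributions, averaged over directions, and its natural coordinates are the quantile functions of those distributions. That work treats one mode and estimates the distance between two states measured at the same phases. It does not ask whether the main statistical benefit of slicing, a sample complexity free of the dimension (Nadjahi et al., 2020), survives in the quantum setting. How many copies does it take to learn the whole embedding of a many-mode state, including the directions that were never measured?

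There are good reasons to expect a bad answer. A homodyne shot samples an $m$-dimensional subspace of the $2m$-dimensional phase space, so any finite record misses almost every direction. A heterodyne shot samples all directions but adds Gaussian noise, and removing Gaussian noise is in general exponentially costly in the accuracy.

We show that about $\varepsilon^{-3}$ copies suffice for the distance of order one, whatever the number of modes, under a bound on the mean energy per mode and no other assumption. The proof treats the two detectors separately. Homodyne detection behind a random interferometer achieves the cubic rate with a polynomial cost in $m$, because half-dimensional subspaces are just large enough for their overlaps to obey a square-integrability bound. Heterodyne detection achieves it with no cost in $m$ once $m$ exceeds a power of the logarithm of the budget, because the uncertainty principle makes typical slices smooth. A lower bound then shows that no single-copy measurement has a smaller exponent uniformly in $m$.

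**Position relative to prior work.** Continuous-variable classical shadows have costs exponential in the number of modes reconstructed (Becker et al., 2024; Gandhari et al., 2022). Bounds for predicting a random measurement grow with the number of qubits or with the size of a parametrized family (Aaronson, 2007; Rosati, 2024). The closest mode-independent results concern values of the characteristic function. They use $O(\varepsilon^{-4})$ copies and require either entangled measurements with a reflected copy of the state, or a classical state (Wu et al., 2024; Coroi & Oh, 2025). For general states and worst-case queries, Coroi & Oh prove an exponential single-copy lower bound. Dimension-free mean-square guarantees for bounded observables are known with collective measurements (Grewal et al., 2026). To our knowledge, Theorem 1 is the first mode-independent single-copy guarantee in a transport metric that covers all states of bounded mean energy per mode. The sources of individual techniques are credited where they are used.

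## 2 MULTIMODE STATES AND QUADRATURE MEASUREMENT

We use units with $[\hat q_j,\hat p_k]=i\delta_{jk}$ and standard facts of quantum optics (Weedbrook et al., 2012). A vector $v\in\mathbb R^{2m}\cong\mathbb C^m$ defines the quadrature $\hat X_v=\sum_j(v_j\hat q_j+v_{m+j}\hat p_j)$, whose law in the state $\rho$ is $P^v_\rho$. With $\hat N$ the total photon number, our class of states is

$$\mathcal D(m,E)=\{\rho:\operatorname{tr}\rho\hat N\le mE\},\qquad E\ge1 .$$

The characteristic function of a trace-class operator $A$ is $\chi_A(v)=\operatorname{tr}Ae^{i\hat X_v}$. It satisfies Parseval's identity

$$\operatorname{tr}A^\dagger A'=(2\pi)^{-m}\int\overline{\chi_A(v)}\,\chi_{A'}(v)\,\mathrm dv. \tag{1}$$

A *homodyne shot* sends one copy through a Haar-random interferometer and measures one quadrature of each output. It returns a subspace $L=U\mathbb R^m$, with $U$ uniform in the unitary group $\mathrm U(m)$, and a point $Y\in L$. Given $L$, the variable $u\cdot Y$ has law $P_\rho^u$ for each $u\in L$. For $m=1$ this is homodyne detection at a random phase.

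A *heterodyne shot* mixes each mode with vacuum on a balanced beam splitter and homodynes the two outputs at conjugate phases. It returns $Y\in\mathbb R^{2m}$ with density $(2\pi)^{-m}\langle z|\rho|z\rangle$, where $|z\rangle=D(z)|0\rangle$ is the coherent state with mean $z$. Here $\mathbb Ee^{iv\cdot Y}=\chi_\rho(v)e^{-|v|^2/4}$.

A general *single-copy protocol* applies an arbitrary measurement to each copy in turn. Each measurement may act jointly on all $m$ modes and may depend on earlier outcomes.

## 3 COPY COMPLEXITY OF THE SLICED WASSERSTEIN EMBEDDING

Let $\mathbb S$ be the unit sphere of $\mathbb R^{2m}$, with uniform probability measure $\mathrm du$. The multimode form of the distance of Anonymous (2026) is

$$\mathrm{QSW}_p(\rho,\sigma)=\Big[\int_{\mathbb S}\mathcal W_p^p(P^u_\rho,P^u_\sigma)\,\mathrm du\Big]^{1/p}=\|\Phi(\rho)-\Phi(\sigma)\|_{L^p(\mathbb S\times(0,1))}, \tag{2}$$

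where $\Phi(\rho)(u,\cdot)$ is the quantile function of $P^u_\rho$. As for one mode, this is a metric, because $\chi_\rho$ is continuous and determines $\rho$. The class $\mathcal D(m,E)$ has $\mathrm{QSW}_1$-diameter of order $\sqrt E$ for every $m$, as the vacuum and a coherent state with $mE$ photons show.

Let $B^*(m,E,\varepsilon)$ be the least $B\ge1$ for which some single-copy protocol on $B$ copies returns $\hat\rho$ with $\mathrm{QSW}_1(\hat\rho,\rho)\le\varepsilon$, with probability at least $2/3$, for every $\rho\in\mathcal D(m,E)$. Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 1** (Dimension-free cube law). *Let $E\ge1$.*

*(a) For every $m\ge1$ and $B\ge3$ there is an estimator $\hat\rho\in\mathcal D(m,E)$, computed from $B$ homodyne shots if $m<\log^2B$ and from $B$ heterodyne shots otherwise, such that*

$$\sup_{\rho\in\mathcal D(m,E)}\mathbb E\,\mathrm{QSW}_1(\hat\rho,\rho)\le C\,E\,(\log B)^{9/2}\,B^{-1/3}. \tag{3}$$

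*(b) For $0<\varepsilon\le1/2$,*

$$\varepsilon^{-3}e^{-C\sqrt{\log(1/\varepsilon)}}\ \le\ \sup_{m\ge1}B^*(m,E,\varepsilon)\ \le\ C\,(E/\varepsilon)^3\log^{14}(E/\varepsilon). \tag{4}$$

The state may be mixed, non-Gaussian and entangled across all modes. By the triangle inequality, two states recorded independently can be compared to the same accuracy without any shared measurement setting. Part (b) says that adaptivity, squeezed ancillas and photon counting cannot improve the worst-case exponent.

The quadratic embedding is sensitive to tails, so it needs a further moment.

**Proposition 1** (Quadratic embedding). *Let $\rho\in\mathcal D(m,E)$ satisfy $\iint|x|^qP^u_\rho(\mathrm dx)\,\mathrm du\le K_q$ for some $q>2$. Let $\eta$ be the right side of Eq. (3), and let $\widehat\Phi$ be $\Phi(\hat\rho)$ clipped to $[-R,R]$ with $R=(K_q/\eta)^{1/(q-1)}$. Then*

$$\mathbb E\|\widehat\Phi-\Phi(\rho)\|_{L^2}^2\le6\,K_q^{1/(q-1)}\,\eta^{(q-2)/(q-1)} .$$

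Appendix A derives both statements from the three propositions that follow.

## 4 RANDOM INTERFEROMETERS: THE CUBIC RATE FROM HOMODYNE SHOTS

The estimator fits distribution functions by least squares. Put

$$o_y(x)=\mathbf 1\{y\le x\}-\mathbf 1\{0\le x\},\qquad O(u,x)=o_{\hat X_u}(x),\qquad F_A(u,x)=\operatorname{tr}A\,O(u,x).$$

For a state, $F_\rho(u,\cdot)$ is the distribution function of $P_\rho^u$ minus a fixed step. We use the real Hilbert spaces $\mathsf K=L^2([-B,B],(1+|x|)\,\mathrm dx)$ and $\mathsf H=L^2(\mathbb S;\mathsf K)$. A shot $(L,Y)$ defines the linear functional

$$\ell(f)=\int_{\mathbb S\cap L}\langle o_{u\cdot Y},f(u)\rangle_{\mathsf K}\,\mathrm du,$$

where the integral is a uniform average. It satisfies $\mathbb E\ell(f)=\langle F_\rho,f\rangle_{\mathsf H}$. Write $\bar\ell$ for the mean of $\ell$ over the record, and $\Pi$ for the projector onto $\hat N+1<2^J$, with $J=\lceil\log_2B\rceil$. The estimator solves the convex problem

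$$\hat\rho\in\arg\min\big\{\|F_\sigma\|_{\mathsf H}^2-2\bar\ell(F_\sigma)\ :\ \sigma\in\mathcal D(m,E),\ \sigma=\Pi\sigma\Pi\big\}. \tag{5}$$

**Proposition 2** (Homodyne rate). *For all $m\ge1$, $B\ge3$ and $\rho\in\mathcal D(m,E)$, the estimator of Eq. (5) satisfies*

$$\mathbb E\,\mathrm{QSW}_1(\hat\rho,\rho)\le C\,mE\,(\log B)^{5/2}B^{-1/3}.$$

The exponent comes from the angle $\alpha$ between two directions. If they lie in the same measured subspace, its density behaves like $\alpha^{m-2}$ near zero. If they are independent, it behaves like $\alpha^{2m-3}$. The square of the first divided by the second is $1/\alpha$ for every $m$. Consequently the eigenvalues of the shot covariance above a level $\tau$ sum to roughly $1/\tau$. This is an $L^2$ overlap estimate in the spirit of Córdoba (1977).

The large eigenvalues then contribute $1/(\tau B)$ to the squared error. The small ones contribute $\sqrt{\tau/B}$ however many there are, since a unit-trace estimate feels noise only through its operator norm (Koltchinskii, 2011; Guţă et al., 2020). The two terms balance at $\tau=B^{-1/3}$. Appendix B gives the proof.

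## 5 MANY MODES: THE CUBIC RATE FROM HETERODYNE SHOTS

Let $g\sim\mathcal N(0,I_{2m}/2m)$ be a random direction of nearly unit length. Every state satisfies

$$\mathbb E_g|\chi_\rho(tg)|^2\le\Big(1+\frac{t^2}{2m}\Big)^{-m}. \tag{6}$$

This is the output-purity bound for Gaussian noise (Giovannetti & Lloyd, 2004). Related Gaussian averages drive the lower bounds of Oh et al. (2024). Here the bound helps the learner. When $m$ is large, it says that a typical slice of any state is, in mean square, about as smooth as a slice of the vacuum.

**Proposition 3** (Heterodyne rate). *If $B\ge3$ and $m\ge\log^2B$, there is an estimator $\hat\rho\in\mathcal D(m,E)$ based on $B$ heterodyne shots such that, for all $\rho\in\mathcal D(m,E)$,*

$$\mathbb E\,\mathrm{QSW}_1(\hat\rho,\rho)\le C\,E\,(\log B)\,B^{-1/3}.$$

Deconvolution at frequency $t$ has variance about $e^{t^2/2}/B$. Balancing this against Eq. (6) would give only $B^{-1/4}$. To do better, we write the squared error at frequency $t$ as a trace pairing between two operators. One is a difference of attenuated states. The other is a difference of averages of coherent-state projectors, and the record estimates such an average to operator-norm error about $(e^{-t^2/2}/B)^{1/2}$. The two bounds meet at $B^{-2/3}$. Appendix C defines the estimator and proves the proposition.

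## 6 LIMITS OF SINGLE-COPY MEASUREMENT

**Proposition 4** (Lower bound). *For all $m\ge1$, $E\ge1$ and $0<\varepsilon\le1/2$,*

$$B^*(m,E,\varepsilon)\ge c^m\,\varepsilon^{-3+7/(2m+3)} .$$

*The bound also holds if the protocol may return any measurable family of laws $(\hat P^u)_{u\in\mathbb S}$ in place of a state.*

The classical exponent two is therefore unattainable from three modes on. The hard states place a small weight on a $d$-dimensional space of high energy, a device also used by Mele et al. (2025). On that space they are Gaussian perturbations of the maximally mixed state, as in Chen et al. (2023). Up to lower-order factors their slices differ by $1/d$, and the differences spread over $d^2$ coordinates. One copy carries only $O(1/d)$ nats about the perturbation, so about $d^3$ copies are needed.

The information bound combines the Fisher estimate of Gill & Massar (2000) with a logarithmic Sobolev inequality, following Aras et al. (2019) and Keskin et al. (2026). The new step is to show that the sliced distance detects enough of the perturbation. Appendix D gives the proof.

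## 7 DISCUSSION AND LIMITATIONS

At bounded mean energy per mode, slicing of order one keeps its dimension-free sample complexity in the quantum setting. Measuring one copy at a time raises the worst-case exponent from two to three, and standard optical detectors attain three.

The metric averages over directions. For large $m$ it is much weaker than trace distance, and a small error does not certify any particular quadrature. The estimators optimize over spaces whose dimension is exponential in $m$ or infinite. The detectors are ideal and the energy bound is known.

Several questions remain open. Theorem 1 is sharp for the supremum over $m$, but it does not determine the exponent for each fixed $m$. We do not claim that Proposition 1 is sharp. The lower bound does not apply to measurements that entangle different copies.

## A CONVENTIONS AND PROOFS OF THE MAIN STATEMENTS

**Conventions.** Write $\Lambda=\log B$ and $\mathcal D=\mathcal D(m,E)$. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. A bar on a random quantity denotes its average over the $B$ shots. As quadratic forms,

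$$1+\hat X_u^2\le2(\hat N+1)\quad(u\in\mathbb S),\qquad\int_{\mathbb S}\hat X_u^2\,\mathrm du=\hat N/m+\tfrac12. \tag{7}$$

Any two states of $\mathcal D$ are therefore within $\sqrt{6E}$ in $\mathrm{QSW}_1$. So we may assume $\Lambda\ge4$ in Propositions 2 and 3, and $m\le B$ in Proposition 2.

**Averages of random operators.** Both upper bounds use the following form of an argument of Rudelson (1999).

**Lemma 1.** *Let $Z_1,\dots,Z_B$ be independent copies of a random self-adjoint operator $Z$ on a separable Hilbert space. Suppose that $\operatorname{rank}Z\le r$, $\|Z\|\le\beta$ and $\|\mathbb EZ^2\|\le v$. With $\lambda=\log(2Br)$,*

$$\mathbb E\|\bar Z-\mathbb EZ\|\le4\sqrt{v\lambda/B}+8\beta\lambda/B .$$

*Proof.* For Hermitian $n\times n$ matrices $A_i$ and independent signs $\epsilon_i$, we have $\mathbb E\|\sum\epsilon_iA_i\|\le(2\log(2n)\|\sum A_i^2\|)^{1/2}$ (Tropp, 2015, Theorem 4.1.1). Once the $Z_i$ are fixed, they act on a common subspace of dimension at most $Br$. Put $S=\mathbb E\|\sum Z_i^2\|$. Symmetrization gives $B\,\mathbb E\|\bar Z-\mathbb EZ\|\le\sqrt{8\lambda S}$. The same argument for $Z_i^2$, with $Z_i^4\le\beta^2Z_i^2$, gives $S\le Bv+\beta\sqrt{8\lambda S}$. Hence $S\le2Bv+8\lambda\beta^2$. □

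**Proof of Theorem 1.** For (a), use Proposition 2 when $m<\Lambda^2$ and Proposition 3 otherwise. The upper bound in (b) follows from (a) and Markov's inequality. For the lower bound, take $m=\lceil\sqrt{\log(1/\varepsilon)}\,\rceil$ in Proposition 4. □

**Proof of Proposition 1.** Let $\Phi_R$ be $\Phi(\rho)$ clipped to $[-R,R]$. Clipping is a contraction, so Eq. (2) gives $\|\widehat\Phi-\Phi_R\|_{L^2}^2\le2R\,\mathrm{QSW}_1(\hat\rho,\rho)$. Also $\|\Phi_R-\Phi(\rho)\|_{L^2}^2\le K_qR^{2-q}=R\eta$. The expected squared error is thus at most $4R\eta+2R\eta$. □

## B PROOF OF THE HOMODYNE RATE

**From distribution functions to transport.** The distance $\mathcal W_1$ is the $L^1$ distance between distribution functions. Apply Cauchy–Schwarz on $[-B,B]$. Outside this interval use $\mathbb E(|X|-B)_+\le\mathbb EX^2/B$ and Eq. (7). For $\rho,\sigma\in\mathcal D$ this gives

$$\mathrm{QSW}_1(\rho,\sigma)\le2\sqrt\Lambda\,\|F_\rho-F_\sigma\|_{\mathsf H}+3E/B. \tag{8}$$

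**Energy weights.** Put $\hat h=\hat N+1$ and $H=2mE$, so that $\operatorname{tr}\sigma\hat h\le H$ on $\mathcal D$. Up to sign, $O(u,x)$ is a projector dominated by $\mathbf 1\{|\hat X_u|\ge|x|\}\le2\hat h/(1+x^2)$. Therefore

$$\|O(u,x)\hat h^{-1/2}\|^2=\|\hat h^{-1/2}O(u,x)\hat h^{-1/2}\|\le\frac2{1+x^2}. \tag{9}$$

Let $\Pi_j=\mathbf 1\{\hat h<2^j\}$, so $\Pi_0=0$ and $\Pi_J=\Pi$. Define $M_j=\hat h^{-1/2}(O-\Pi_jO\Pi_j)\hat h^{-1/2}$. Writing $O-\Pi_jO\Pi_j=(1-\Pi_j)O+\Pi_jO(1-\Pi_j)$ gives $\|M_j(u,x)\|^2\le8\cdot2^{-j}/(1+x^2)$. Hence

$$\int_{\mathbb S}\int_{-B}^B\|M_j\|^2(1+|x|)\,\mathrm dx\,\mathrm du\le a_j^2:=32\,\Lambda\,2^{-j}. \tag{10}$$

The state $\rho_0=\Pi\rho\Pi+\operatorname{tr}[\rho(1-\Pi)]\,|0\rangle\langle0|$ is feasible in Eq. (5). We have $F_\rho-F_{\Pi\rho\Pi}=\operatorname{tr}[\hat h^{1/2}\rho\hat h^{1/2}M_J]$, and $\operatorname{tr}\rho(1-\Pi)\le H/B$. So Eqs. (9) and (10) give

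$$\|F_{\rho_0}-F_\rho\|_{\mathsf H}^2\le CH^2\Lambda/B. \tag{11}$$

**Phase-frequency blocks.** Let $A=\Pi A\Pi$ be Hermitian. For $0\le j<J$, let $A_j$ keep the matrix elements between total photon numbers $n,n'$ with $2^j\le|n-n'|+1<2^{j+1}$. Then $A=\sum_jA_j$. Let $\mathsf V_j$ be the finite-dimensional space of all the functions $F_{A_j}$. These functions are continuous in $u$, so $\ell$ is well defined on them.

Since $\hat X_{e^{i\phi}u}=e^{i\phi\hat N}\hat X_ue^{-i\phi\hat N}$, for $f\in\mathsf V_j$ the map $\phi\mapsto f(e^{i\phi}u)$ contains only frequencies $k$ with $2^j\le|k|+1<2^{j+1}$. The spaces $\mathsf V_j$ are therefore mutually orthogonal in $\mathsf H$, and $F_{\Pi_jA\Pi_j}\perp\mathsf V_j$.

Let $\xi_j\in\mathsf V_j$ be the random vector that represents $\ell$ on $\mathsf V_j$, and let $\Sigma_j=\mathbb E\,\xi_j\otimes\xi_j$.

**Lemma 2** (Overlap of measured subspaces). *If $\tau\ge H/B$, the eigenvalues of $\Sigma_j$ exceeding $\tau$ have sum at most $C2^jH^2\Lambda/\tau$.*

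*Proof.* Let $f_1,\dots,f_p$ be the corresponding orthonormal eigenvectors and $S$ the sum of their eigenvalues, so $p\le S/\tau$. Put

$$G(u,u')=\sum_if_i(u)\otimes f_i(u')\in\mathsf K\otimes\mathsf K,\qquad\text{so that}\qquad\iint\|G\|^2\,\mathrm du\,\mathrm du'=p.$$

Let $\pi$ be the law of two points drawn independently and uniformly from $\mathbb S\cap L$, with $L$ random. We have $\|o_y\|_{\mathsf K}^2\le1+y^2$, so Eq. (7) gives $\mathbb E[\|o_{u\cdot Y}\|^2\mid L]\le2H$ for $u\in\mathbb S\cap L$. Expanding the squares and using Cauchy–Schwarz,

$$S=\sum_i\mathbb E\,\ell(f_i)^2=\mathbb E\,\big\langle o_{u\cdot Y}\otimes o_{u'\cdot Y},G(u,u')\big\rangle\le2H\int\|G\|\,\mathrm d\pi. \tag{12}$$

The map $\phi\mapsto G(u,e^{i\phi}u')$ has fewer than $2^{j+2}$ Fourier modes. For uniform $\phi$, it follows that

$$\|G(u,u')\|^2\le2^{j+2}\,\mathbb E_\phi\|G(u,e^{i\phi}u')\|^2. \tag{13}$$

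Suppose $m\ge2$. Define $\alpha\in[0,\pi/2]$ by $\cos\alpha=|\langle u,u'\rangle_{\mathbb C^m}|$. Its densities under $\pi$ and under $\mathrm du\,\mathrm du'$ are, respectively,

$$a(\alpha)=c_m\sin^{m-2}\alpha,\qquad b(\alpha)=2(m-1)\sin^{2m-3}\alpha\,\cos\alpha .$$

Wallis' integrals give $c_m^2\le m-1$. Hence

$$\frac{a(\alpha)^2}{b(\alpha)}\le\frac1{2\sin\alpha\cos\alpha}. \tag{14}$$

Let $\mathrm U(m)$ act on both points and $\mathrm U(1)$ on the second. The product group is transitive on pairs with a given $\alpha$. Conditionally on $\alpha$, the law of $(u,e^{i\phi}u')$ under $\pi$ is invariant, so it equals the conditional law under $\mathrm du\,\mathrm du'$. With Eq. (13), this yields $\int\|G\|^2(b/a)\,\mathrm d\pi\le2^{j+2}p$.

Take $\delta=1/(8B\sqrt m)$ and $I=[\delta,\pi/2-\delta]$. Cauchy–Schwarz and Eq. (14) give

$$\int_{\alpha\in I}\|G\|\,\mathrm d\pi\le\Big(2^{j+2}p\int_I\frac{a^2}b\,\mathrm d\alpha\Big)^{1/2}\le(2^{j+2}p\log\cot\delta)^{1/2}\le C\sqrt{2^jp\Lambda}.$$

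For $\alpha\notin I$, use $\|G\|\le\frac12\sum_i(\|f_i(u)\|^2+\|f_i(u')\|^2)$. Under $\pi$, each of $u$ and $u'$ is uniform and independent of $\alpha$. This part of the integral is therefore at most $p\,\pi(\alpha\notin I)\le2\delta\sqrt m\,p=p/(4B)$. Substituting into Eq. (12),

$$S\le CH\sqrt{2^jp\Lambda}+\frac{Hp}{2B}. \tag{15}$$

If $m=1$, the pair $(u,e^{i\phi}u')$ has law $\mathrm du\,\mathrm du'$, and Eq. (15) follows directly from Eqs. (12) and (13). Finally, $p\le S/\tau$ and $\tau\ge H/B$ turn Eq. (15) into $S\le CH\sqrt{2^j\Lambda S/\tau}+S/2$. □

**From vectors to operators.** For $\eta\in\mathsf V_j$, define a Hermitian operator $\mathcal A\eta$ on the range of $\Pi$ by requiring, for all Hermitian $A$ on that range,

$$\operatorname{tr}[A\,\mathcal A\eta]=\langle\eta,F_{\hat h^{-1/2}A\hat h^{-1/2}}\rangle_{\mathsf H}.$$

**Lemma 3.** *For every orthonormal system $(e_i)$ in $\mathsf V_j$, we have $\sum_i(\mathcal Ae_i)^2\le a_j^2$. In particular $\|\mathcal A\eta\|\le a_j\|\eta\|$. Moreover, $\|\mathcal A\xi_j\|\le C\Lambda^2$ for every shot.*

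*Proof.* Since $F_{\Pi_jA\Pi_j}\perp\mathsf V_j$ for all $A$, we have $\mathcal A\eta=\iint\eta\,\Pi M_j\Pi\,(1+|x|)\,\mathrm dx\,\mathrm du$. For a unit vector $\psi$, apply Bessel's inequality to each coordinate of $\Pi M_j\Pi\psi$. By Eq. (10), $\sum_i\|(\mathcal Ae_i)\psi\|^2\le a_j^2$.

For the last claim, orthogonality of the blocks gives $\operatorname{tr}[A\,\mathcal A\xi_j]=\ell(F_{\hat h^{-1/2}A_j\hat h^{-1/2}})$. By Eq. (9) and $|o_y|\le1$, this is at most $8\Lambda\|A_j\|_1$ in absolute value. The operator $A_j$ is the average of $e^{i\phi\hat N}Ae^{-i\phi\hat N}$ against a Dirichlet kernel or a difference of two, of degree below $2^{j+1}$. Such a kernel has $L^1$ norm at most $C(j+1)$. Thus $\|A_j\|_1\le C\Lambda\|A\|_1$. □

**Proof of Proposition 2.** Fix $j$ and put $\tau=2^jHB^{-1/3}$. Let $Q$ be the spectral projector of $\Sigma_j$ onto eigenvalues above $\tau$. Let $\Omega$ be the event $\|Q\xi_j\|\le B^{1/3}$. Lemma 2 and Markov's inequality give

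$$\mathbb E\|Q\xi_j\|^2\le CH\Lambda B^{1/3},\qquad\mathbb P(\Omega^c)\le CH\Lambda B^{-1/3}. \tag{16}$$

Split each shot by setting $\eta_j=\mathbf 1_\Omega Q\xi_j$ and $Z_j=\mathcal A(\xi_j-\eta_j)$. Lemma 3 gives $\|Z_j\|\le C\Lambda^2B^{1/3}$. On $\Omega$ we have $Z_j=\mathcal A(1-Q)\xi_j$, and on $\Omega^c$ we have $Z_j=\mathcal A\xi_j$. With $(\lambda_i,e_i)$ the eigenpairs of $\Sigma_j$,

$$\mathbb EZ_j^2\le\sum_{\lambda_i\le\tau}\lambda_i(\mathcal Ae_i)^2+C\Lambda^4\,\mathbb P(\Omega^c)\le\tau a_j^2+C\Lambda^4\,\mathbb P(\Omega^c)\le CH\Lambda^5B^{-1/3}.$$

The rank of $Z_j$ is at most $(2B)^m$, and $m\le H$. Lemma 1 therefore gives

$$\mathbb E\|\bar Z_j-\mathbb EZ_j\|\le CH\Lambda^3B^{-2/3}. \tag{17}$$

Put $W=\sum_j(\bar\eta_j-\mathbb E\eta_j)$. The $J\le2\Lambda$ blocks are orthogonal, so Eq. (16) gives $\mathbb E\|W\|^2\le CH\Lambda^2B^{-2/3}$.

Let $\nu=\bar\ell-\mathbb E\ell$ and $\Delta=\hat\rho-\rho_0$. Up to a constant, the objective in Eq. (5) is $\|F_\sigma-F_\rho\|^2-2\nu(F_\sigma)$. Comparing $\hat\rho$ with $\rho_0$,

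$$\|F_{\hat\rho}-F_\rho\|^2\le\|F_{\rho_0}-F_\rho\|^2+2\nu(F_\Delta).$$

Both states lie in $\mathcal D$, so $\|\hat h^{1/2}\Delta\hat h^{1/2}\|_1\le2H$. Hence

$$\nu(F_\Delta)=\langle W,F_\Delta\rangle+\sum_j\operatorname{tr}\big[\hat h^{1/2}\Delta\hat h^{1/2}(\bar Z_j-\mathbb EZ_j)\big]\le\|W\|\,\|F_\Delta\|+2H\sum_j\|\bar Z_j-\mathbb EZ_j\|.$$

Use $\|F_\Delta\|\le\|F_{\hat\rho}-F_\rho\|+\|F_{\rho_0}-F_\rho\|$ and absorb the first term by the arithmetic–geometric mean inequality. Eqs. (11) and (17) then give $\mathbb E\|F_{\hat\rho}-F_\rho\|^2\le CH^2\Lambda^4B^{-2/3}$. Eq. (8) completes the proof. □

## C PROOF OF THE HETERODYNE RATE

**Two channels.** Let $g\sim\mathcal N(0,I_{2m}/2m)$. For a frequency $t\ge0$ put $b=t/\sqrt{2m}$. A dot denotes $\partial_t$. For $b\le1$, let $\mathcal L_t$ be the pure-loss channel of transmissivity $b^2$. For a heterodyne outcome $Y$, put $Z_t=|bY\rangle\langle bY|$, and define $\mathcal T_t\rho=\mathbb E_\rho Z_t$, extended linearly. Then

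$$\chi_{\mathcal L_tA}(w)=\chi_A(bw)\,e^{-(1-b^2)|w|^2/4},\qquad\chi_{\mathcal T_tA}(w)=\chi_A(bw)\,e^{-(1+b^2)|w|^2/4}. \tag{18}$$

Differentiating the coherent state gives

$$\dot Z_t=\kappa\,D(bY)\big(|1_Y\rangle\langle0|+|0\rangle\langle1_Y|\big)D(bY)^\dagger,\qquad\kappa=\frac{|Y|}{2\sqrt m}, \tag{19}$$

where $|1_Y\rangle$ is the one-photon state in the mode along $Y$. On $\mathcal D$ we have $\mathbb E|Y|^2=2\operatorname{tr}\rho\hat N+2m\le4mE$. So $\mathcal T_t\rho$ is differentiable in trace norm, with derivative $\mathbb E\dot Z_t$.

**Lemma 4.** *Let $\rho\in\mathcal D$ and $t\ge0$. Then Eq. (6) holds, and*

*(a) $\|\mathcal T_t\rho\|\le(1+b^2)^{-m}$;*

*(b) $\|\mathbb E\dot Z_t^2\|\le(E/\gamma)\,(1+(1-\gamma)b^2)^{-m}$ for $0<\gamma<1$;*

*(c) if $b^2\le1/2$, then $\mathcal L_t\rho$ is differentiable in trace norm and $\|\dot{\mathcal L}_t\rho\|_1\le2\sqrt E$.*

*Proof.* Apply loss of transmissivity $b^2/(1+b^2)$ to $\rho$. By Eqs. (1) and (18) and a change of variables, the output has purity $(1+b^2)^m\,\mathbb E_g|\chi_\rho(tg)|^2$. Purity is at most one, which proves Eq. (6).

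(a) A beam splitter maps $|z\rangle|bz\rangle$ to $|\sqrt{1+b^2}\,z\rangle|0\rangle$. Hence $(2\pi)^{-m}\int|z\rangle\langle z|\otimes|bz\rangle\langle bz|\,\mathrm dz$ is $(1+b^2)^{-m}$ times a projector. Its expectation in $\rho\otimes\sigma$ is $\operatorname{tr}[\sigma\,\mathcal T_t\rho]$. This proves (a). The same argument gives $\|\mathcal T_tA\|\le(1+b^2)^{-m}\operatorname{tr}A$ for every trace-class $A\ge0$.

(b) Eq. (19) gives $\dot Z_t^2\le\kappa^2\gamma^{-1}D(bY)\gamma^{\hat N}D(bY)^\dagger$. Let $\sigma$ be a state, and let $\sigma'$ be its image under loss of transmissivity $1-\gamma$. The vacuum probability of $\sigma'$ is $\operatorname{tr}\sigma\gamma^{\hat N}$. By displacement covariance,

$$\operatorname{tr}[\sigma D(z)\gamma^{\hat N}D(z)^\dagger]=\langle\sqrt{1-\gamma}\,z|\sigma'|\sqrt{1-\gamma}\,z\rangle.$$

Also $\kappa^2\langle Y|\rho|Y\rangle=\langle Y|\rho^+|Y\rangle$, where $\rho^+=(2m)^{-1}\sum_j\hat a_j^\dagger\rho\,\hat a_j$ is positive with trace at most $E$. Thus $\operatorname{tr}[\sigma\,\mathbb E\dot Z_t^2]\le\gamma^{-1}\operatorname{tr}[\sigma'\,\mathcal T_{\sqrt{1-\gamma}\,t}\,\rho^+]$. Now apply (a) to $\rho^+$.

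(c) Write $b=\sin\vartheta$ and let $\psi$ purify $\rho$. The lossy state is a marginal of $e^{\vartheta K}(\psi\otimes|0\rangle)$, where $K=\sum_j(\hat a_j\hat c_j^\dagger-\hat a_j^\dagger\hat c_j)$ and the $\hat c_j$ are ancilla modes. The $\vartheta$-derivative of this vector has squared norm $\|K(\psi\otimes|0\rangle)\|^2=\operatorname{tr}\rho\hat N$. Hence $\|\dot{\mathcal L}_t\rho\|_1\le2\sqrt{mE}/\sqrt{2m(1-b^2)}\le2\sqrt E$. □

**Three frequency ranges.** Put $t_0^2=2\Lambda/3$ and $t_1^2=4\Lambda$, so $e^{t_0^2/2}=B^{1/3}$ and $e^{t_1^2/2}=B^2$. Since $m\ge\Lambda^2$ and $\Lambda\ge4$, for $t\le t_1$ we have $b^2\le1/2$ and $mb^4\le4$. Therefore

$$(1+b^2)^{-m}\le Ce^{-t^2/2},\qquad(1-b^2)^{-m}\le Ce^{t^2/2}\qquad(t\le t_1). \tag{20}$$

For a function $\chi$ on phase space, write $e_t(\chi)=\mathbb E_g[|\chi(tg)|^2+|\partial_t\chi(tg)|^2]$. Let $Q^g_\rho=P^g_\rho*\mathcal N(0,|g|^2/2)$ be the law of $g\cdot Y$.

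**Lemma 5** (Stability). *Let $\rho,\sigma\in\mathcal D$ and $\Delta=\sigma-\rho$. Then*

$$\mathrm{QSW}_1(\sigma,\rho)\le C\,\mathbb E_g\mathcal W_1(Q^g_\sigma,Q^g_\rho)+C\Big[\int_0^\infty\frac{e_t(\chi_\Delta)}{1+t^2}\,\mathrm dt\Big]^{1/2}, \tag{21}$$

$$e_t(\chi_\Delta)\le C\big(\Lambda\|\mathcal T_t\Delta\|+\sqrt E\,\|\dot{\mathcal T}_t\Delta\|+\Lambda/B\big)\qquad(t\le t_1), \tag{22}$$

$$e_t(\chi_\Delta)\le CE^2/B\qquad(t\ge t_1). \tag{23}$$

*Proof.* Write $f(t)=\chi_\Delta(tg)$, and let $F$ be the difference of the distribution functions of $P_\sigma^g$ and $P^g_\rho$. By homogeneity, $\mathbb E_g\|F\|_{L^1}=\mathbb E|g|\cdot\mathrm{QSW}_1(\sigma,\rho)$, and $\mathbb E|g|\ge1/2$.

Write $F=F*\mathcal N(0,|g|^2/2)+k$. The first term has $L^1$ norm $\mathcal W_1(Q^g_\sigma,Q^g_\rho)$. The second has Fourier transform $\hat k=i\mu f$, where

$$\mu(t)=\frac{1-e^{-t^2|g|^2/4}}t,\qquad|\mu|+|\dot\mu|\le\frac{C(1+|g|^2)}{1+|t|}.$$

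Cauchy–Schwarz and Plancherel give $\|k\|_{L^1}^2\le\pi\int(1+x^2)k^2\,\mathrm dx=\frac12\int(|\hat k|^2+|\partial_t\hat k|^2)\,\mathrm dt$. Cauchy–Schwarz in $g$ now proves Eq. (21).

Next apply Eq. (1) to the two operators in Eq. (18), with $w=\sqrt{2m}\,g$. The Gaussian factors multiply to $e^{-|w|^2/2}$. Differentiating in $t$ replaces $f$ by $\dot f+t|g|^2f/2$ for $\mathcal L_t$ and by $\dot f-t|g|^2f/2$ for $\mathcal T_t$. Taking real parts,

$$\operatorname{tr}[\mathcal L_t\Delta\;\mathcal T_t\Delta]=\mathbb E_g|f|^2,\qquad\operatorname{tr}[\dot{\mathcal L}_t\Delta\;\dot{\mathcal T}_t\Delta]=\mathbb E_g|\dot f|^2-\frac{t^2}4\,\mathbb E_g|g|^4|f|^2 .$$

The first trace is at most $2\|\mathcal T_t\Delta\|$. By Lemma 4(c), the second is at most $4\sqrt E\,\|\dot{\mathcal T}_t\Delta\|$. We have $|f|\le2$, and Chernoff's bound gives $\mathbb P(|g|>2)\le(4e^{-3})^m\le B^{-2}$. So $\mathbb E_g|g|^4|f|^2\le16\,\mathbb E_g|f|^2+C/B$. This proves Eq. (22).

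For $t\ge t_1$, Eq. (6), monotonicity of its right side and Eq. (20) give $\mathbb E_g|f(t)|^2\le CB^{-2}$. Also $|\ddot f|\le\operatorname{tr}(\rho+\sigma)\hat X_g^2$. The right side is a positive quadratic form in $g$ with mean at most $3E$, so its second moment is at most $27E^2$. Taylor's formula gives $|\dot f(t)|\le|f(t+s)-f(t)|/s+s\sup|\ddot f|$. Taking $s=B^{-1/2}$ proves Eq. (23). □

**The estimator.** From the record $Y_1,\dots,Y_B$, form the empirical law $\widehat Q^g$ of the numbers $g\cdot Y_i$, together with

$$\hat\chi(v)=\frac1B\sum_ie^{iv\cdot Y_i+|v|^2/4},\qquad\widehat T_t=\frac1B\sum_iZ_t(Y_i),\qquad\widehat T'_t=\frac1B\sum_i\dot Z_t(Y_i)\,\mathbf 1\{\kappa_i\le B^{1/3}\}.$$

The truncation handles heavy tails, as in Minsker (2018). Define

$$\mathcal J(\sigma)=\mathbb E_g\mathcal W_1(Q^g_\sigma,\widehat Q^g)+\Big[\int_0^{t_0}\frac{e_t(\chi_\sigma-\hat\chi)}{1+t^2}\,\mathrm dt+\int_{t_0}^{t_1}\frac{\Lambda\|\mathcal T_t\sigma-\widehat T_t\|+\sqrt E\,\|\dot{\mathcal T}_t\sigma-\widehat T'_t\|}{1+t^2}\,\mathrm dt\Big]^{1/2}.$$

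Choose $\hat\rho\in\mathcal D$ with $\mathcal J(\hat\rho)\le\inf_{\mathcal D}\mathcal J+1/B$. The choice can be made measurably from a countable set, because $\mathcal J$ is continuous and $\mathcal D$ is separable in the norm $\|\hat h^{1/2}\cdot\hat h^{1/2}\|_1$.

**Proof of Proposition 3.** Lemma 5 and the triangle inequality give

$$\mathrm{QSW}_1(\hat\rho,\rho)\le C\big(\mathcal J(\hat\rho)+\mathcal J(\rho)+E\sqrt{\Lambda/B}\big)\le C\big(\mathcal J(\rho)+E\sqrt{\Lambda/B}\big).$$

It remains to bound the expectation of each term of $\mathcal J(\rho)$.

*Smoothed laws.* Fix $g$. Put $s^2=\mathbb E_Y(g\cdot Y)^2$ and $p(x)=\min(1,s^2/x^2)$. At the point $x$, the empirical distribution function has mean absolute error at most $\min(2p(x),\sqrt{p(x)/B})$. Integrating gives $Cs\Lambda/\sqrt B$. Since $\mathbb E_gs^2\le2E$, this term contributes at most $C\Lambda\sqrt{E/B}$.

*Low frequencies.* The estimate $\hat\chi(tg)$ and its derivative are unbiased. For $t\le t_0$,

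$$\mathbb E\,e_t(\chi_\rho-\hat\chi)\le\frac1B\,\mathbb E\Big[e^{t^2|g|^2/2}\Big(1+(g\cdot Y)^2+\frac{t^2|g|^4}4\Big)\Big]\le\frac{C(E+\Lambda)}{B\,(1-b^2)^m}\le C(E+\Lambda)B^{-2/3}.$$

The second step absorbs the exponential into the Gaussian density of $g$, which at most doubles its variance. The third uses Eq. (20).

*Middle frequencies.* Let $t_0\le t\le t_1$. Lemma 4 with $\gamma=1/\Lambda$, together with Eq. (20), gives

$$\|\mathbb EZ_t^2\|=\|\mathcal T_t\rho\|\le CB^{-1/3},\qquad\|\mathbb E\dot Z_t^2\|\le CE\Lambda B^{-1/3}.$$

Lemma 1 with $r=\beta=1$ gives $\mathbb E\|\widehat T_t-\mathcal T_t\rho\|\le C\Lambda B^{-2/3}$. The nonzero eigenvalues of $\dot Z_t$ are $\pm\kappa$, so $\pm\dot Z_t\mathbf 1\{\kappa>B^{1/3}\}\le B^{-1/3}\dot Z_t^2$. The bias of $\widehat T'_t$ therefore has norm at most $CE\Lambda B^{-2/3}$. Lemma 1 with $r=2$ and $\beta=B^{1/3}$ bounds its expected fluctuation by the same quantity.

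The bracket in $\mathcal J(\rho)$ thus has expectation at most $CE^2\Lambda^2B^{-2/3}$. Jensen's inequality gives $\mathbb E\mathcal J(\rho)\le CE\Lambda B^{-1/3}$. □

## D PROOF OF THE SINGLE-COPY LOWER BOUND

**State family.** Fix an integer $k\ge200$. In this appendix, $\Pi$ projects onto the states with fewer than $k$ photons in every mode, and $d=k^m$ is its rank. Let $\Theta$ be the real space of traceless Hermitian operators on its range, with the Hilbert–Schmidt inner product.

Draw $\theta\sim\mathcal N(0,\delta^2I_\Theta)$. The standard norm bound for the Gaussian unitary ensemble gives $\mathbb E\|\theta\|\le C_0\delta\sqrt d$ with $C_0$ absolute. Take $\delta=d^{-3/2}/(12C_0)$. Then $\|\theta\|\le1/(2d)$ with probability at least $5/6$.

Let $\varphi$ be the nearest-point projection of $\Theta$ onto the convex set $\{\|\theta\|\le1/(2d)\}$. It is 1-Lipschitz. Define

$$\rho_\theta=\Big(1-\frac1k\Big)|0\rangle\langle0|+\frac1k\Big(\frac\Pi d+\varphi(\theta)\Big).$$

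Then $\rho_\theta\in\mathcal D(m,1)$ and $\rho_\theta\ge\Pi/(2kd)$.

**Information in the record.** Let $X=(X_1,\dots,X_B)$ be the transcript of a single-copy protocol, with any internal randomness included in the outcomes. Restrict the $i$th measurement to the range of $\Pi$. Given the past, it has a positive matrix density $M_i(x)$ with respect to its outcome law $\lambda_i$ in the state $\Pi/d$. This density satisfies $\operatorname{tr}M_i=d$ and $\int M_i\,\mathrm d\lambda_i=\Pi$.

The likelihood of the transcript is $p_\theta=\prod_ir_i$, with $r_i=\operatorname{tr}\rho_\theta M_i\ge1/(2k)$. The map $\varphi$ is differentiable at almost every $\theta$, and there

$$|\nabla r_i|\le\|M_i\|_2/k\le d/k,\qquad\int\nabla r_i\,\mathrm d\lambda_i=0 .$$

The scores $\nabla\log r_i$ are therefore martingale differences, with conditional second moments at most $2d^2/k$. Hence $\mathbb E|\nabla\log p_\theta(X)|^2\le2Bd^2/k$.

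The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that a positive Lipschitz function $p$ of $\theta$ satisfies

$$\mathbb E[p\log p]-\mathbb Ep\,\log\mathbb Ep\le\frac{\delta^2}2\,\mathbb E\frac{|\nabla p|^2}p .$$

Apply it to $\theta\mapsto p_\theta(x)$ and integrate over transcripts. The left side becomes the mutual information, so

$$I(\theta;X)\le\frac{\delta^2Bd^2}k\le\frac{CB}{kd}. \tag{24}$$

**What the slices detect.** Put $s=k/4$, let $v\sim\mathcal N(0,sI_{2m})$, and define $\|\chi\|_*=\mathbb E_v|\chi(v)|$. The density of $v$ is at most $(2\pi s)^{-m}$, so Eq. (1) gives

$$\|\chi_A\|_*\le s^{-m/2}\|A\|_2. \tag{25}$$

Let $V_v=\Pi e^{i\hat X_v}\Pi$. For one mode, the state $e^{i\hat X_v}|n\rangle$ has mean photon number $n+|v|^2/2$. Markov's inequality gives

$$\|V_v\|_2^2\ge\sum_{n<k}\Big(1-\frac{n+|v|^2/2}k\Big)\ge\frac{k-|v|^2}2 .$$

The right side has mean $k/4$, and $\|V_v\|_2\le\sqrt k$. So $\mathbb E\|V_v\|_2\ge\sqrt k/4$. For $m$ modes, both $V_v$ and the law of $v$ factorize, which gives $\mathbb E\|V_v\|_2\ge4^{-m}\sqrt d$.

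The traceless part $V_v^0$ satisfies $\|V_v^0\|_2\ge\|V_v\|_2-|\chi_\Pi(v)|/\sqrt d$. By Eq. (25) and $k\ge200$,

$$\mathbb E\|V_v^0\|_2\ge4^{-m}\sqrt d-s^{-m/2}\ge\tfrac12\,4^{-m}\sqrt d .$$

For fixed $v$, the real and imaginary parts of $\chi_\theta(v)=\operatorname{tr}\theta V_v^0$ are centred Gaussians whose variances sum to $\delta^2\|V_v^0\|_2^2$. Hence $\mathbb E_\theta|\chi_\theta(v)|\ge\delta\|V_v^0\|_2/2$, and

$$\mathbb E_\theta\|\chi_\theta\|_*\ge\mu:=4^{-m-1}\delta\sqrt d .$$

Let $h$ be any fixed bounded function. Symmetry of $\theta$ and the triangle inequality give $\mathbb E_\theta\|\chi_\theta-h\|_*\ge\mu$. By Eq. (25), the map $\theta\mapsto\|\chi_\theta-h\|_*$ is $s^{-m/2}$-Lipschitz. Gaussian concentration then gives

$$\mathbb P_\theta\big(\|\chi_\theta-h\|_*\le\mu/2\big)\le\exp\Big(-\frac{\mu^2s^m}{8\delta^2}\Big)=e^{-M/128},\qquad M=(k^2/64)^m. \tag{26}$$

**Proof of Proposition 4.** Suppose the protocol returns laws $\hat P^u$ with $\int\mathcal W_1(\hat P^u,P^u_\rho)\,\mathrm du\le\varepsilon$, with probability at least $2/3$, for every $\rho\in\mathcal D(m,1)$. Put $\hat\chi(v)=\int e^{i|v|x}\hat P^{v/|v|}(\mathrm dx)$. The integrand is $|v|$-Lipschitz in $x$, and the direction of $v$ is uniform and independent of its length. So success implies $\|\hat\chi-\chi_\rho\|_*\le\varepsilon\,\mathbb E|v|\le\varepsilon\sqrt{mk}$.

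Let $h_X=k(\hat\chi-\chi_{\rho_{\theta=0}})$, which is a function of the transcript. With probability at least $1/2$, the protocol succeeds and $\varphi(\theta)=\theta$. On that event, $\|\chi_\theta-h_X\|_*\le\varepsilon\sqrt m\,k^{3/2}$. This is at most $\mu/2$ provided

$$\varepsilon\le c_1\,4^{-m}m^{-1/2}k^{-m-3/2},\qquad c_1=1/(96C_0). \tag{27}$$

Under Eq. (27), the event $\|\chi_\theta-h_X\|_*\le\mu/2$ has probability at least $1/2$ under the joint law of $(\theta,X)$. By Eq. (26), it has probability at most $e^{-M/128}$ under the product of the marginals. Data processing for relative entropy, together with $M\ge625$, gives

$$I(\theta;X)\ge M/256-\log2\ge M/512 .$$

Comparing with Eq. (24), we obtain $B\ge c\,64^{-m}k^{3m+1}$.

Finally, let $c_2=\inf_{m\ge1}(c_14^{-m}m^{-1/2})^{2/(2m+3)}>0$ and $k=\lfloor c_2\,\varepsilon^{-2/(2m+3)}\rfloor$. If $k\ge200$, then Eq. (27) holds, and

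$$B\ge c^m\,\varepsilon^{-(6m+2)/(2m+3)}=c^m\,\varepsilon^{-3+7/(2m+3)} .$$

If $k<200$, then $\varepsilon^{-2/(2m+3)}\le200/c_2$. The claimed bound is then at most one for a small enough absolute $c$, and it holds because $B^*\ge1$. □
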